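# Path-Length Regret Bounds for Adversarial Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial kernelized bandits, a learner observes one value of each of $T$ reward functions from a reproducing kernel Hilbert space (RKHS), and competes with the best fixed action. For the Matérn-$\nu$ kernel in dimension $d$, the optimal regret is known when the functions never change and when they change arbitrarily. We study the range in between. When the squared path length of the sequence is at most $Q$, we show that the minimax regret is $T^{(1-\nu/d)_+}+Q^{\frac{\nu}{2\nu+d}}T^{\frac{d}{2\nu+d}}$ up to logarithmic factors, for all $\nu$ and $d$. When the path length itself is bounded, we determine the minimax regret if $\nu\le2$ or $d=1$, which also covers Lipschitz bandits. In the remaining cases our bounds leave a gap, but they show that the same formula fails for large $\nu$.

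## 1 Introduction

An adversary fixes functions $f_1,\dots,f_T$ of bounded RKHS norm on $[0,1]^d$. In round $t$, the learner selects $x_t$, then receives and observes $f_t(x_t)$. Its regret is
$$R_T=\max_x\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big).$$
Worst-case guarantees allow consecutive functions to be unrelated. Path-length guarantees ask how much better one can do when
$$\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|^2\le Q\qquad\text{or}\qquad\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|\le\Delta,\tag{1}$$
in either the supremum norm or the RKHS norm. This question has been studied for finitely many arms and for linear rewards. To our knowledge, it has remained open for kernelized and Lipschitz bandits.

**Existing Bounds.** With no restriction on the path length, the optimal Matérn regret is $\widetilde\Theta(T^{\frac{\nu+d}{2\nu+d}})$ (Iwazaki, 2026; Zhang et al., 2026). With zero path length, the problem is noise-free optimization. Its optimal regret, asked for by Vakili (2022), is $\widetilde\Theta(T^{(1-\nu/d)_+})$ (see Iwazaki and Takeno, 2025a). Tildes hide powers of $\log T$, and $(x)_+=\max\{x,0\}$.

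For $K$ arms, Bubeck et al. (2019) obtain regret $\widetilde O(K+\sqrt{K\Delta})$, and Zhang (2026) obtains $\widetilde O(K+\sqrt{KQ})$. For $\nu<1$, running these algorithms on a grid gives
$$\widetilde O\big(T^{\frac d{\nu+d}}+Q^{\frac\nu{2\nu+d}}T^{\frac d{2\nu+d}}\big),\tag{2}$$
and the same bound with $\Delta$ in place of $Q$. This misses the noise-free rate by a power of $T$. We will see that its dependence on $\Delta$ is also suboptimal.

**Contributions.** We give one algorithm with two tunings, together with lower bounds. Table 1 lists the cases in which they match. For $d\ge2$ and $\nu>3$, we also prove a lower bound of $\Delta^{\frac{d+1}{d+3}-o(1)}$ at long horizons. The exponent of $\Delta$ therefore stays away from the finite-arm value $1/2$, however large $\nu$ is.

| Budget | Parameters | Minimax regret, up to logarithms |
|---|---|---|
| $Q$ | all $\nu,d$ | $T^{(1-\nu/d)_+}+Q^{\frac{\nu}{2\nu+d}}T^{\frac{d}{2\nu+d}}$ |
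| $\Delta$ | $\nu\le\min\{d,2\}$ | $T^{1-\nu/d}+\Delta^{\frac{2\nu}{2\nu+d}}T^{\frac{d-\nu}{2\nu+d}}$ |
| $\Delta$ | $d\le\nu\le2$, or $d=1\le\nu$ | $1+\Delta^{\frac{\nu+d}{2\nu+d}}$ |

*Table 1: Rates established in this paper. Each holds for both norms in (1).*

## 2 Related Work

**Path-Length Bounds.** Wei and Luo (2018) proved path-length bounds for finite-arm bandits. Bubeck et al. (2019) improved them and treated linear bandits. They introduced a bias towards arms that recently performed well, whose benefit cancels the variance of the reward estimates. Zhang (2026) showed that their algorithm also adapts to squared increments. We use this cancellation idea at every spatial scale.

**Adversarial and Smooth Bandits.** Adversarial kernel losses were studied by Chatterji et al. (2019), before the optimal rates above were obtained. Our algorithm uses exponential weights (Auer et al., 2002), a multiscale decomposition as in chaining (Cesa-Bianchi et al., 2017), and local polynomial approximation (Liu et al., 2021). It also uses dissociated sets from additive combinatorics (Tao and Vu, 2006) and a sampling argument in the style of Clarkson (1995).

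**Dynamic Regret.** Hong et al. (2023), Cai and Scarlett (2025), and Iwazaki and Takeno (2025b) study the budget $\Delta$ with noisy observations and a comparator that changes every round. The regret there is never below the stationary noisy rate. Cai and Scarlett trade the number of changes against their size, and find that the best choice switches at $\nu=d$. The lower bound in our Theorem 2 uses this trade-off on different instances.

**Lower Bound Techniques.** Hiding a bump in one of many locations is standard (Bull, 2011; Scarlett et al., 2017). So is adding the same noise to all actions (Gerchinovitz and Lattimore, 2016). Theorem 3 combines these with the Fourier slice identity from tomography (Natterer, 1986).

## 3 Problem Setup

Let $k$ be the Matérn kernel with smoothness $\nu>0$, normalized so that $k(x,x)=1$. We regard $\nu$, $d$ and the length-scale as constants. Up to constant factors, $\|f\|_k^2$ is the infimum of
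$$\int_{\mathbb R^d}|\widehat f(\omega)|^2(1+\|\omega\|^2)^{\nu+d/2}\,d\omega\tag{3}$$
over extensions of $f$ to $\mathbb R^d$. Also, $\|f\|_\infty\le\|f\|_k$. We assume $\|f_t\|_k\le1/2$; other constant radii follow by rescaling.

The sequence is fixed before play begins. The learner may randomize, and knows the horizon $T\ge2$ and the budget, which lies in $[0,T]$. We write $\mathcal R_2(T,Q)$ and $\mathcal R_1(T,\Delta)$ for the minimax values of $\mathbb E[R_T]$ under the two constraints in (1).

We prove all upper bounds for the supremum norm and all lower bounds for the RKHS norm. Every result therefore holds for both.

## 4 Main Results

### 4.1 Theorem Statements

**Theorem 1 (Squared Path Length).** For all $\nu>0$ and $d\ge1$,
$$\mathcal R_2(T,Q)=\widetilde\Theta\Big(T^{(1-\nu/d)_+}+Q^{\frac{\nu}{2\nu+d}}T^{\frac{d}{2\nu+d}}\Big).$$

**Theorem 2 (Path Length).** Suppose that $\nu\le2$ or $d=1$.

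1. If $\nu\le d$, then $\mathcal R_1(T,\Delta)=\widetilde\Theta\big(T^{1-\nu/d}+\Delta^{\frac{2\nu}{2\nu+d}}T^{\frac{d-\nu}{2\nu+d}}\big)$.
2. If $\nu\ge d$, then $\mathcal R_1(T,\Delta)=\widetilde\Theta\big(1+\Delta^{\frac{\nu+d}{2\nu+d}}\big)$.

The lower bounds hold without the assumption that $\nu\le2$ or $d=1$.

**Theorem 3 (Path Length at Higher Smoothness).** Suppose that $\nu>2$ and $d\ge2$.

1. If $\nu\le d$, then $\mathcal R_1(T,\Delta)=\widetilde O\big(T^{1-\nu/d}+\Delta^{\frac{\nu^2}{\nu^2+d}}T^{\frac{d-\nu}{\nu^2+d}}\big)$.
2. If $\nu\ge d$, then $\mathcal R_1(T,\Delta)=\widetilde O\big(1+\Delta^{\frac d{d+1}}\big)$.
3. If $\nu>3$, then for every $\epsilon>0$ there is $c_\epsilon>0$ such that
$$\mathcal R_1(T,\Delta)\ge c_\epsilon\Delta^{\frac{d+1}{d+3}-\epsilon}\qquad\text{whenever }\Delta\ge1\text{ and }T\ge\Delta^{\frac{\nu+d+1}{d+3}}.$$

### 4.2 Comparisons to Existing Bounds

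Theorems 1 and 2 recover the noise-free rate at budget $0$ and the worst-case rate at budget $T$. They improve polynomially on the worst-case rate at every budget $T^\beta$ with $\beta<1$. For example:

- If $\nu=1/2$, $d=1$ and $\Delta=T^{3/4}$, the worst-case bound is $T^{3/4}$ and (2) gives $T^{11/16}$. The optimal regret is $T^{5/8}$.
- If $\nu=3/2$, $d=1$ and $\Delta=\sqrt T$, the worst-case bound is $T^{5/8}$. The optimal regret is $T^{5/16}$.

When $\nu\ge d\ge2$ and $\nu>2d/(d-1)$, we have $\frac{d+1}{d+3}>\frac{\nu+d}{2\nu+d}$. Theorem 3 thus shows that some restriction on the parameters in Theorem 2 is necessary.

**Hölder Rewards.** The upper bounds use the kernel only through boundedness, Hölder continuity and local polynomial approximation. Up to scaling, the hard instances lie in a Hölder ball of order $\nu$. The theorems therefore also hold for Hölder balls, with the supremum norm in (1). In particular, the minimax regret of Lipschitz bandits is $\widetilde\Theta(T^{1-1/d}+\Delta^{\frac2{d+2}}T^{\frac{d-1}{d+2}})$.

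**Noisy Observations.** Suppose that the observations include additive noise $\zeta_t$, drawn independently of the learner, with $\sum_t\mathbb E\zeta_t^2\le V$. The upper bound of Theorem 1 then holds with $Q+V$ in place of $Q$ (Appendix D.1). Iwazaki and Takeno (2025a) give variance-dependent bounds for a fixed function and sub-Gaussian noise whose variance proxies are revealed. Our bound needs only second moments and the total $V$.

### 4.3 Outline of Proofs

**Upper Bounds.** We divide time into blocks of logarithmic length. At spatial scale $2^{-j}$ there are $2^{jd}$ cubes, and on each the reward is within $O(2^{-j\nu})$ of a polynomial. To reach the noise-free rate, a cube must cost about $2^{-j\nu}$ in total, whereas the reduction behind (2) pays a constant per cube.

We therefore estimate only differences between sums over two lists of points with equal low-order moments. Such a difference cancels the polynomial part. Three further steps make this usable.

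- The sampled points must themselves have low regret. We mix exponential-weights distributions over lists, with priors that favor lists from which the other competitive points can be interpolated.
- After measuring a difference, we slightly favor the better list. This pays for the part of the variance that is not due to time variation.
- We clip large differences. Because both lists have unit coefficients and equal moments, the leading terms of the clipping bias cancel.

**Lower Bounds.** For Theorems 1 and 2, a fixed bump is hidden under random constant offsets of size $\sigma$ for $\tau$ rounds. We optimize $(\sigma,\tau)$ subject to the budget. For Theorem 3, the offsets are random affine functions. Their distribution is adjusted to erase the high-frequency evidence of the bump from every one-point observation.

## 5 Open Problems

We have not determined $\mathcal R_1$ for $\nu>2$ and $d\ge2$, where Theorem 3 leaves a polynomial gap. Our algorithm also needs to know the budget, and we make no claim about its computational efficiency. Removing these two limitations would be of interest.

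## 6 Conclusion

We have determined, up to logarithmic factors, how the minimax regret of adversarial Matérn bandits depends on the squared path length. We have done the same for the path length when $\nu\le2$ or $d=1$, and shown that sufficiently smooth kernels in higher dimensions follow a different law.

# Appendix

## A Note on Notation

The positive constants $C,c$ depend only on the kernel and the dimension, and may change between occurrences. We write $x\lesssim y$ for $x\le C(\log T)^Cy$, and $x\asymp y$ for equality up to constant factors. Throughout, $r=\lfloor\nu\rfloor$ and $h_j=2^{-j\nu}$. A *cube of level $j$* is one of the $2^{jd}$ half-open dyadic cubes of side $2^{-j}$. Lists may contain repeated points.

## B Tools for Proving the Upper Bounds

Fix a target regret $R\in[1,T]$. Set
$$J=\lfloor\nu^{-1}\log_2(T/R)\rfloor,\qquad\lambda_j=R\,2^{-jd}\quad(0\le j\le J),$$
so that $Th_J\le2^\nu R$. The algorithm also uses thresholds $\theta_j$, chosen in Appendix D, which must satisfy
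$$h_j\le\theta_j\le\lambda_j.\tag{4}$$

### B.1 Local Polynomials and Signed Sums

**Lemma 1.** If $\|f\|_k\le1$, then on any cube of side $w\le1$ in the domain, $f$ is within $Cw^\nu$ of a polynomial of degree at most $r$.

*Proof.* Take an extension for which (3) is at most $C$, and split it at frequency $\|\omega\|=1/w$. By Cauchy–Schwarz, the high-frequency part is bounded by
$$C\Big(\int_{\|\omega\|>1/w}\|\omega\|^{-2\nu-d}d\omega\Big)^{1/2}\le Cw^\nu.$$
Since $r+1>\nu$, the derivatives of order $r+1$ of the low-frequency part are bounded by
$$C\Big(\int_{\|\omega\|\le1/w}\|\omega\|^{2r+2-2\nu-d}d\omega\Big)^{1/2}\le Cw^{\nu-r-1}.$$
Take the Taylor polynomial of this part. ∎

Applying the lemma with $\nu'=\min\{\nu,1/2\}$ shows that $f$ is $\nu'$-Hölder. Let $q=\lceil T^{1/\nu'}\rceil$, $X=\{0,1/q,\dots,(q-1)/q\}^d$ and $N=|X|$. Restricting the comparator to $X$ changes the regret by $O(1)$.

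For $z\in X$, let $\phi(z)$ be the vector of monomials of degree at most $r$ in $qz$, including the constant monomial. Its entries are integers in $[0,q^r]$.

A list of $l$ points is *dissociated* if the $2^l$ subset sums of its feature vectors are distinct. This forces $2^l\le(lq^r+1)^{\binom{r+d}{d}}$, so $l\le l_0$ for a positive integer $l_0=O(\log T)$. Put $n=2l_0$ and $b=2n$.

A list $S$ *covers $z$ in the cube $v$* if
$$\phi(z)=\sum_{i:\,S_i\in v}c_i\phi(S_i)\quad\text{for some }c_i\in\{-1,0,1\}.\tag{5}$$
We use the following fact.

> (∗) If a dissociated list in $v$ does not cover $z\in v$, it remains dissociated when $z$ is appended.

Indeed, a new equality of subset sums would have $z$ on exactly one side, and rearranging it would give (5).

Let $\mathrm{rk}_v(S)$ be the largest length of a dissociated sublist of $S$ lying in $v$.

### B.2 The Sampling Distribution

The algorithm maintains $G:X\to\mathbb R$, the sum of its reward estimates from earlier blocks, initially zero. Let $\bar a=\lceil\log_2T\rceil$. For a rate $\eta>0$ chosen below, set $\eta_a=2^{-a}\eta$ for $0\le a<\bar a$, and $\eta_{\bar a}=0$. Define
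$$D(z)=\max G-G(z),\qquad a(z)=\min\{a:\eta_aD(z)\le1\}.$$

For each $a$ and each cube $v$ of level at most $J$, define a distribution on lists $S\in X^n$ by
$$\mu_{a,v}(S)\propto\exp\Big(\gamma\,\mathrm{rk}_v(S)+\frac{\eta_a}n\sum_{i=1}^nG(S_i)\Big),\qquad\gamma=n\log N+2.\tag{6}$$
All coordinates have the same marginal, denoted $p_{a,v}$. The sampling distribution is
$$p=\frac1Z\sum_{a=0}^{\bar a}\sum_{j=0}^J\sum_{v\text{ of level }j}2^{-a-jd}\,p_{a,v},$$
where the normalizer satisfies $J+1\le Z\le2(J+1)$.

**Lemma 2.** With probability at least $1/2$, a list drawn from $\mu_{a,v}$ covers in $v$ every $z\in X\cap v$ with $a(z)=a$.

*Proof.* With probability at least $1/2$, the exponent in (6) is within $\log(2N^n)$ of its maximum. Suppose that such a list fails to cover $z$. Take a longest dissociated sublist in $v$. Since $n>l_0$, some entry lies outside this sublist. Replace that entry by $z$.

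By (∗), the rank increases. The second term of the exponent falls by at most $\eta_aD(z)\le1$. The exponent thus increases by at least $\gamma-1>\log(2N^n)$, a contradiction. ∎

Put $\Gamma=\gamma l_0+n\log N$ and $\Lambda=2n(\Gamma+\log(NT))$. Both are $\lesssim1$. A subscript $s$ indicates the block.

**Lemma 3.** Let $g_s$ be at most $T$ fixed functions with $\max g_s-\min g_s\le1$. Suppose that the estimates $\hat g_s$ satisfy
$$|\hat g_s(z)|\le\frac{2^{a_s(z)}}{2\Lambda\eta},\tag{7}$$
and that $\mathbb E[\hat g_s\mid\text{past}]-g_s$ is uniformly within a deterministic $\varepsilon_s$ of a constant function. Define
$$V_s=2\Lambda\eta\sum_zp_s(z)\,2^{-a_s(z)}\hat g_s(z)^2.$$
Then for every $z^*\in X$,
$$\mathbb E\sum_s\big(g_s(z^*)-\langle p_s,g_s\rangle\big)\le1+\frac{\bar a(\Gamma+1)}\eta+2\sum_s\varepsilon_s+\mathbb E\sum_sV_s.$$

*Proof.* Fix $v$ and $a<\bar a$. Initially, (6) gives every list probability at least $e^{-\Gamma}$. Telescope the logarithm of its normalizer and compare with the list $(z^*,\dots,z^*)$. Jensen's inequality over the $n$ entries and $\log x\le x-1$ give
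$$\sum_s\big(\hat g_s(z^*)-\langle p_{a,v,s},\hat g_s\rangle\big)\le\frac\Gamma{\eta_a}+\frac1{\eta_a}\sum_{s,z}p_{a,v,s}(z)\,\Upsilon(\eta_a\hat g_s(z)),\tag{8}$$
where $\Upsilon(x)=e^x-1-x$.

We bound each summand, dropping the index $s$. If $a(z)\ge1$, its minimality gives $D(z)>2^{a(z)}/(2\eta)$.

*Case 1: $\eta_aD(z)\le\Lambda$.* Then $\eta_a\le2\Lambda\eta2^{-a(z)}$, which also holds trivially when $a(z)=0$. By (7), $|\eta_a\hat g(z)|\le1$. Hence
$$\Upsilon(\eta_a\hat g(z))/\eta_a\le\eta_a\hat g(z)^2\le2\Lambda\eta2^{-a(z)}\hat g(z)^2.$$

*Case 2: $\eta_aD(z)>\Lambda$.* Then $a(z)\ge1$, so (7) gives $|\hat g(z)|\le D(z)/\Lambda\le D(z)/(2n)$. Comparison with the list that repeats a maximizer of $G$ gives $p_{a,v}(z)\le e^{\Gamma-\eta_aD(z)/n}$. Since $\Upsilon(x)\le e^{|x|}$,
$$p_{a,v}(z)\Upsilon(\eta_a\hat g(z))\le e^{\Gamma-\Lambda/(2n)}=\frac1{NT}.$$
These terms contribute at most $1/\eta_a$ to (8).

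Take expectations in (8), and sum with the weights defining $p$. The total weight of index $a$ is at most $2^{-a}$, so each $a<\bar a$ contributes at most $(\Gamma+1)/\eta$ beyond the bias and variance terms. The index $\bar a$ has weight at most $1/T$, and contributes at most $1$ to the regret. ∎

### B.3 Probes

A *probe* consists of:

- a level $j\in\{0,\dots,J\}$ and a number $\pi>0$;
- a nonempty set $A\subseteq X$ on which $a(\cdot)$ takes a single value $a$;
- a list $U=(u_1,\dots,u_b)$, and a vector $\xi(z)\in\{-1,0,1\}^b$ for each $z\in A$.

We write $\xi(z)f=\sum_i\xi_i(z)f(u_i)$.

**Lemma 4.** There is a number $1\le L\lesssim1$, independent of $G$ and $\eta$, such that for every $G$ one can draw a random family of probes with the following properties.

1. Summing over the family, $\sum\pi\le1$ surely, and $\mathbb E\sum\pi\mathbf 1\{z\in U\}\le p(z)$ for every $z$.
2. Each probe satisfies $L\pi\ge\max\{p(A),2^{-a-jd}\}$.
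3. Each $\xi(z)$ sums to zero. If $j\ge1$, it annihilates all polynomials of degree at most $r$, and its points with nonzero coefficients lie in one cube of level $j-1$. At every level, $|\xi(z)f|\le C_0bh_j$ when $\|f\|_k\le1$, where $C_0$ is a constant.
4. At each level, the sets $A$ partition $X$. There is a point $z_0$ such that, for all $z$ and all $\|f\|_k\le1$, the sum of $\xi(z)f$ over the probes with $z\in A$ is within $Cbh_J$ of $f(z)-f(z_0)$.

*Proof.* We first partition $X$ at each level into *patches*, each with a weight and a covering list.

**Constructing patches.** For each $a$ and each cube $v$ of level $j$, start with $W=\{z\in X\cap v:a(z)=a\}$. While $p(W)>2^{-a-jd}$, do the following:

- Draw $S$ from $p(\cdot\mid W)^{\otimes n}$, conditioned on covering at least a quarter of the mass of $W$.
- Make the covered part of $W$ a patch, with list $S$ and weight $p(W)$. Then remove it from $W$.

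The remainder is a final patch of weight $2^{-a-jd}$. Its list is drawn from $\mu_{a,v}$, conditioned on the event in Lemma 2.

The conditioning event in the loop has probability at least $1/3$. To see this, take $n+1$ independent draws and a longest dissociated sublist. By (∗), each draw outside this sublist is covered by the other draws. By exchangeability, the expected fraction of mass left uncovered by $n$ draws is at most $l_0/(n+1)\le1/2$. Markov's inequality gives the claim.

Each pair $(a,v)$ yields at most $H=O(\log T)$ patches. Each patch has weight at least its own mass and at least $2^{-a-jd}$. Add one patch $X$ at level $-1$, with weight $1$ and list $(z_0,\dots,z_0)$, where $z_0\sim p$.

The total weight of all patches is at most $H(J+1)+Z+1$. The expected total weight of patches whose lists contain $z$ is at most
$$\big(3nH(J+1)+2nZ+1\big)\,p(z).$$
The three terms come from the loop, the final patches, and level $-1$.

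**Constructing probes.** For $j\ge0$, define $I_jf(z)=\sum_ic_if(S_i)$, using (5) for the level-$j$ patch containing $z$. Set $I_{-1}f(z)=f(z_0)$. The coefficients always sum to one. For $j\ge0$, the operator $I_j$ reproduces polynomials of degree at most $r$.

Each nonempty intersection $A$ of patches at levels $j$ and $j-1$ gives a probe. Its list concatenates their two lists, and $\xi(z)$ holds the coefficients of $I_jf(z)-I_{j-1}f(z)$. Its number $\pi$ is the smaller of the two weights, divided by $L$.

Each patch takes part in $\lesssim1$ probes, so property 1 holds for a suitable $L\lesssim1$. Property 2 follows from the lower bounds on the weights. Property 3 follows from (5) and Lemma 1; its final bound is trivial when $j=0$. The sum in property 4 telescopes to $I_Jf(z)-f(z_0)$, and Lemma 1 gives $|I_Jf(z)-f(z)|\le Cbh_J$. ∎

### B.4 Clipping

Fix a smooth, odd, 1-Lipschitz function $\psi$ that is the identity on $[-1,1]$, satisfies $|\psi|\le2$, and has bounded derivatives of every order. Set
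$$\Xi=(C_0+1)b,\qquad\psi_j(y)=\Xi\theta_j\,\psi\big(y/(\Xi\theta_j)\big).$$

Consider a block of $b+1$ rounds. Let $g$ be the average of its functions, and let $\delta=\max_{t,t'}\|f_t-f_{t'}\|_\infty\le1$ over the block. Given a probe, draw distinct rounds $t_1,\dots,t_b$ uniformly from the block, and define
$$Y(z)=\psi_j\Big(\sum_i\xi_i(z)f_{t_i}(u_i)\Big),\qquad z\in A.\tag{9}$$

**Lemma 5.** We have $|\mathbb EY(z)-\xi(z)g|\lesssim B_j(\delta)$, where
$$B_j(\delta)=\mathbf 1\{\delta>\theta_j\}\min\big\{\theta_j,\;h_j(\delta/\theta_j)^{(\nu-1)_+}\big\}.$$

*Proof.* The argument of $\psi_j$ has mean $\xi(z)g$ and magnitude at most $C_0bh_j+b\delta$. If $\delta\le\theta_j$, no clipping occurs and the bias is zero.

Suppose that $\delta>\theta_j$. Since $|\xi(z)g|\lesssim h_j\le\theta_j$ and $|Y(z)|\lesssim\theta_j$, the bias is $\lesssim\theta_j$. It remains to prove
$$|\mathbb EY(z)|\lesssim h_j+h_j(\delta/\theta_j)^{\nu-1}.\tag{10}$$
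As $h_j<\delta\le1$, we have $j\ge1$. Let $v$ be the cube in property 3 of Lemma 4.

**Step 1: Reduction to polynomials.** Let $j_0\le j-1$ be the largest level with $h_{j_0}\ge\delta$, so that $h_{j_0}\asymp\delta$. Apply Lemma 1 to $f_t-g$ on the cubes containing $v$ at levels $j_0,\dots,j-1$.

The first polynomial is bounded by $C\delta$ on its cube. The polynomials at levels $l$ and $l-1$ differ by at most $Ch_l$ on the level-$l$ cube. By equivalence of norms on polynomials of bounded degree, the last polynomial $P_t$ has derivatives of order $1\le i\le r$ bounded on $v$ by
$$C\sum_{l=j_0}^{j-1}2^{-l(\nu-i)}\lesssim\delta^{1-i/\nu}.\tag{11}$$
Its higher derivatives vanish.

We have $|f_t-g-P_t|\le Ch_j$ on $v$, and $|\xi(z)g|\lesssim h_j$. Replacing each $f_t$ by $P_t$ in (9) therefore changes $Y(z)$ by $\lesssim h_j$.

**Step 2: Cancellation.** Let $\mathbf u^+$ and $\mathbf u^-$ list the points with coefficients $+1$ and $-1$. They have the same length, and the same sum for every polynomial of degree at most $r$. For two lists of this length, define
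$$F(\mathbf x,\mathbf x')=\mathbb E\,\psi_j\Big(\sum_iP_{t_i}(x_i)-\sum_iP_{t'_i}(x'_i)\Big),$$
where the rounds $t_i,t'_i$ are distinct and uniformly random. This function is symmetric within each list. It changes sign when the lists are exchanged, because $\psi_j$ is odd.

Place the origin at the center of $v$. Each homogeneous Taylor term $F_m$ of $F$ at the origin inherits these symmetries.

A symmetric polynomial of degree at most $r$ in a list of points depends only on the power sums $\sum_ix_i^\alpha$ with $|\alpha|\le r$. Indeed, it is a linear combination of sums of monomials over distinct indices, and inclusion–exclusion expresses these through power sums. Hence, for $m\le r$,
$$F_m(\mathbf u^+,\mathbf u^-)=F_m(\mathbf u^-,\mathbf u^-)=0.$$

**Step 3: The remainder.** Put $\varrho=(h_j/\delta)^{1/\nu}$. By (11), the argument of $\psi_j$ in $F(y\mathbf u^+,y\mathbf u^-)$ has $i$-th derivative $\lesssim\delta\varrho^i$ in $y\in[0,1]$, for every $i\ge1$. Also, $|\psi_j^{(l)}|\le C\theta_j^{1-l}$ for $1\le l\le r+1$. Taylor's theorem, the chain rule and $\delta>\theta_j$ give
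$$|F(\mathbf u^+,\mathbf u^-)|\lesssim\varrho^{r+1}\sum_{l=1}^{r+1}\theta_j^{1-l}\delta^l\lesssim\theta_j(\varrho\delta/\theta_j)^{r+1}.$$
We also have $|F|\lesssim\theta_j$. Since $\min\{1,x^{r+1}\}\le x^\nu$,
$$|F(\mathbf u^+,\mathbf u^-)|\lesssim\theta_j(\varrho\delta/\theta_j)^\nu=h_j(\delta/\theta_j)^{\nu-1}.$$
This proves (10). ∎

### B.5 The Algorithm

Set $\eta=\big(16\,b(b+1)^2\,\Xi\Lambda L^2R\big)^{-1}$. In each block of $b+1$ rounds, proceed as follows.

1. Compute $p$ and draw the family in Lemma 4. Select at most one probe, each with its probability $\pi$.
2. If a probe is selected, draw $t_1,\dots,t_b$ as in (9), and play $u_i$ in round $t_i$. If the spare round is not the last, play a uniformly random entry of $U$ in it. If it is the last, draw $z'\sim p(\cdot\mid A)$ and play $u_i$ with probability
$$\frac1b\Big(1+\frac{\xi_i(z')Y(z')}{2\Xi\lambda_j}\Big).\tag{12}$$
Set $\hat g(z)=Y(z)/\pi$ on $A$, and $\hat g=0$ elsewhere.
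3. If no probe is selected, set $\hat g=0$ and play from the normalization of $p-\bar p$ throughout the block. Here $\bar p=\mathbb E\sum\pi\,\mathrm{Unif}(U)$, with the expectation taken over the family.
4. Add $\hat g$ to $G$.

The numbers in (12) form a distribution, since $|Y|\le2\Xi\theta_j\le2\Xi\lambda_j$ and $\sum_i\xi_i=0$. Step 3 is valid because $\bar p\le p$ by Lemma 4. In an incomplete final block, play arbitrarily.

**Lemma 6.** Let $\delta_s$ be the value of $\delta$ in block $s$. Under (4),
$$\mathbb E[R_T]\lesssim R+\sum_s\sum_{j=0}^J\Big(\frac{\min\{\delta_s,\theta_j\}^2}{\lambda_j}+B_j(\delta_s)\Big).$$

*Proof.* We apply Lemma 3 to the block averages $g_s$. Condition (7) holds because
$$|\hat g(z)|\le2\Xi\theta_jL2^{a+jd}\le2\Xi LR\,2^a.$$
Given the family, $\mathbb E\hat g(z)$ is the sum of $\mathbb EY(z)$ over the $J+1$ probes with $z\in A$. By Lemmas 4 and 5, we may take $\varepsilon_s\lesssim h_J+\sum_jB_j(\delta_s)$.

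If (12) were uniform, every action in the block would have law $p_s$, given the earlier blocks. The expected reward of the block is therefore $(b+1)\langle p_s,g_s\rangle$ plus the expected gain from (12). Lemma 3, with $1/\eta\lesssim R$ and $Th_J\le2^\nu R$, yields
$$\mathbb E[R_T]\le\widetilde O\Big(R+\sum_{s,j}B_j(\delta_s)\Big)+\sum_s\mathbb E\big[(b+1)V_s-\mathrm{gain}_s\big].\tag{13}$$

Both $V_s$ and the gain vanish if no probe is selected. Otherwise, condition on the selected probe. Let $f$ be the last function of the block, put $\rho(z)=\xi(z)f$, and let $\bar\rho^{\,2}$ be the mean of $\rho(z)^2$ under $p(\cdot\mid A)$.

Since $|\rho(z)|\le\Xi\theta_j$, we have $\psi_j(\rho(z))=\rho(z)$. Thus, for every assignment of rounds,
$$|Y(z)-\rho(z)|\le e:=\min\{b\delta_s,\,3\Xi\theta_j\}.$$
It follows that $Y\rho\ge(\rho^2-e^2)/2$ and $Y^2\le2(\rho^2+e^2)$.

The spare round is last with probability $1/(b+1)$. In that case, (12) adds $Y(z')\rho(z')/(2b\Xi\lambda_j)$ to the expected reward. Hence
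$$\mathbb E[\mathrm{gain}_s]\ge\frac{\bar\rho^{\,2}-e^2}{4b(b+1)\Xi\lambda_j}.$$
Property 2 of Lemma 4 gives $2^{-a}p(A)/\pi^2\le L^22^{jd}$. By the choice of $\eta$,
$$(b+1)V_s\le4(b+1)\Lambda\eta L^22^{jd}(\bar\rho^{\,2}+e^2)=\frac{\bar\rho^{\,2}+e^2}{4b(b+1)\Xi\lambda_j}.$$
The terms in $\bar\rho^{\,2}$ cancel. What remains is $\lesssim\min\{\delta_s,\theta_j\}^2/\lambda_j$, and substituting into (13) completes the proof. ∎

## C Tools for Proving the Lower Bounds

Let $1/w\ge4$ be an integer. Divide the domain into $M=w^{-d}$ cubes with centers $u_1,\dots,u_M$. Fix a smooth function $\beta$ supported in $(-\frac12,\frac12)^d$, with $0\le\beta\le1=\beta(0)$. Put $\beta_i(u)=\beta((u-u_i)/w)$.

Rescaling in (3) gives $\|\beta_i\|_k\le Cw^{-\nu}$. We set $h=cw^\nu$, with $c\le1/4$ small enough that $\|h\beta_i\|_k\le1/4$. Affine functions also belong to the RKHS, since they have smooth compactly supported extensions.

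**Lemma 7.** Let $\mathcal P_0,\dots,\mathcal P_M$ be distributions over functions. Suppose that for each $i\ge1$:

- Under $\mathcal P_i$, we have $\mathbb Ef=h\beta_i$ and $\mathbb E\|f\|_\infty^2\le1$.
- The KL divergence from the law of $f(u)$ under $\mathcal P_0$ to its law under $\mathcal P_i$ is at most $\iota$ for $u$ in cube $i$, and zero elsewhere.

Let $\tau\le T$ satisfy $\tau\iota\le M/8$. Draw $f_1,\dots,f_\tau$ independently from $\mathcal P_i$, and set all later functions to zero. Suppose that for each $i\ge1$, this sequence violates the norm or budget constraints with probability at most $h^2/64$. Then the minimax regret is at least $\tau h/4$.

*Proof.* Let $N_i$ count the plays in cube $i$ during the first $\tau$ rounds. The chain rule and Pinsker's inequality give
$$\mathbb E_iN_i\le\mathbb E_0N_i+\tau\sqrt{\iota\,\mathbb E_0N_i/2}.$$
The average over $i$ is at most $\tau/M+\tau\sqrt{\iota\tau/(2M)}\le\tau/2$. For some $i$, the expected regret against $u_i$ is therefore at least $\tau h/2$.

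By Cauchy–Schwarz, the sequences that violate the constraints contribute at most $2\tau\sqrt{h^2/64}=\tau h/4$ to this expectation. Some admissible sequence thus has expected regret at least $\tau h/4$. ∎

**Lemma 8.** The following hold for every learner.

1. Some constant sequence forces regret $\Omega(T^{(1-\nu/d)_+})$.
2. Let $\sigma\in(0,1]$ and $1\le\tau\le T$. Some sequence with $\|f_{t+1}-f_t\|_k\le\sigma$ for $t<\tau$, and $f_t=0$ for $t>\tau$, forces regret $\widetilde\Omega\big(\sigma^{\frac{2\nu}{2\nu+d}}\tau^{\frac{\nu+d}{2\nu+d}}\big)$.

*Proof.* For the first part, use $f_t=h\beta_i$ with $i$ uniform. If $1/w=\max\{4,\lceil(4T)^{1/d}\rceil\}$, the learner never enters cube $i$ with probability at least $3/4$. This gives regret $\Omega(T^{1-\nu/d})$. If $1/w=4$, the first round alone gives regret $\Omega(1)$.

For the second part, we may assume $\sigma\ge T^{-(\nu+d)/(2\nu)}$. Otherwise the claimed rate is at most $1$, and the first-round argument applies. Set
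$$\sigma'=\frac{\sigma}{C\sqrt{\log T}},\qquad\frac1w=\Big\lceil4(\tau/\sigma'^2)^{\frac1{2\nu+d}}\Big\rceil.$$
Let $\mathcal P_0$ be the law of a constant function with value $\mathcal N(0,\sigma'^2)$, and let $\mathcal P_i$ add $h\beta_i$ to it. Then $\iota=h^2/(2\sigma'^2)$ satisfies $\tau\iota\le M/8$.

The height $h$ is at least an inverse polynomial in $T$. For large $C$, all the offsets therefore have RKHS norm at most $\sigma/4$, except with probability at most $h^2/64$. Lemma 7 gives regret at least $\tau h/4$, which has the stated order. ∎

## D Proofs of Main Results

In each upper bound, we take $R$ to be the claimed rate. If $R>T$, there is nothing to prove. Since $R\ge T^{(1-\nu/d)_+}$, every $j\le J$ satisfies
$$2^{jd}h_j\le(T/R)^{(d/\nu-1)_+}\le R.\tag{14}$$
The triangle and Cauchy–Schwarz inequalities give $\sum_s\delta_s\le\Delta$ and $\sum_s\delta_s^2\le bQ$ under the respective budgets.

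### D.1 Proof of Theorem 1 (Squared Path Length)

**Upper bound.** Take $\theta_j=\lambda_j$, which satisfies (4) by (14). Then $B_j(\delta)\le\theta_j\mathbf 1\{\delta>\theta_j\}\le\delta^2/\lambda_j$. Lemma 6 gives
$$\mathbb E[R_T]\lesssim R+\frac Q{\lambda_J}\le R+\frac QR\Big(\frac TR\Big)^{d/\nu}\le2R.$$

**Lower bound.** Apply both parts of Lemma 8, with $\tau=T$ and $\sigma=\sqrt{Q/T}$. If $Q=0$, the first part suffices.

**Noisy observations.** Condition on the noise and replace $f_t$ by $f_t+\zeta_t$. This changes neither the regret nor any quantity $\xi(z)f_t$ or $f_t(z)-f_t(z')$. The upper bound above uses only the bias estimate $\theta_j\mathbf 1\{\delta>\theta_j\}$ from Lemma 5, whose proof does not require $\delta\le1$. The resulting regret bound is affine in $\sum_s\delta_s^2$, whose expectation is $\lesssim Q+V$.

### D.2 Proof of Theorem 2 and the Upper Bounds of Theorem 3

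**Lower bounds.** The first part of Lemma 8 gives the terms that do not involve $\Delta$. For the others, apply its second part with $(\tau,\sigma)=(T,\Delta/T)$ when $\nu\le d$. When $\nu\ge d$ and $\Delta\ge1$, use $(\tau,\sigma)=(\lfloor\Delta\rfloor,1)$. In this case the path length, including the final switch to zero, is at most $\tau\le\Delta$.

**Upper bounds.** Put $\kappa=\max\{1,\Delta/R\}$ and $\theta_j=\lambda_j/\kappa$. Define
$$\theta_j^*=\begin{cases}\min\{1,\ \kappa h_j\},&\nu\le2,\\[2pt]\min\{1,\ (\kappa h_j)^{1/(\nu-1)},\ \kappa^{\nu-1}h_j\},&\nu>2.\end{cases}$$
We claim that it suffices to have $\theta_j\ge\theta_j^*$ for all $j\le J$, that is,
$$R\ge\kappa\,2^{jd}\theta_j^*.\tag{15}$$

Indeed, $\theta_j^*\ge h_j$, so (4) then holds. We also have $\min\{\delta,\theta_j\}^2/\lambda_j\le\delta/\kappa$. If $\theta_j\ge1$, then $B_j(\delta)=0$. For $\nu\le2$, we have $B_j(\delta)\le h_j\delta/\theta_j$. For $\nu>2$,
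$$B_j(\delta)\le\delta\,\min\big\{h_j\theta_j^{1-\nu},\ (h_j/\theta_j)^{1/(\nu-1)}\big\}.$$
The first bound here uses $\delta\le1$. The second replaces the minimum defining $B_j$ by a weighted geometric mean.

In all cases, $\theta_j\ge\theta_j^*$ gives $B_j(\delta)\le\delta/\kappa$. Lemma 6 then yields $\mathbb E[R_T]\lesssim R+\Delta/\kappa\le2R$.

It remains to check (15). When $\kappa=1$, it follows from (14). Assume now that $\kappa=\Delta/R$.

*Case 1: $\nu\le d$.* Let $\bar\nu=\max\{2,\nu\}$, so that $\theta_j^*\le\kappa^{\bar\nu-1}h_j$. By (14), it suffices that $R\ge\kappa^{\bar\nu}(T/R)^{d/\nu-1}$. Equivalently,
$$R\ge\Delta^{\frac{\bar\nu\nu}{\bar\nu\nu+d}}\,T^{\frac{d-\nu}{\bar\nu\nu+d}}.$$
This gives part 1 of both theorems.

*Case 2: $\nu\ge d$, and either $\nu\le2$ or $d=1$.* Here $\theta_j^*\le(\kappa h_j)^{d/\nu}=\kappa^{d/\nu}2^{-jd}$. It suffices that $R\ge\kappa^{1+d/\nu}$, or equivalently $R\ge\Delta^{\frac{\nu+d}{2\nu+d}}$. This gives part 2 of Theorem 2.

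*Case 3: $\nu\ge d\ge2$ and $\nu>2$.* Put $x=\kappa2^{-j}$. Since $\frac\nu{\nu-1}\le d\le\nu$,
$$\kappa\theta_j^*\le\min\{x^{\nu/(\nu-1)},x^\nu\}\le x^d.$$
It suffices that $R\ge\kappa^d$, or equivalently $R\ge\Delta^{\frac d{d+1}}$. This gives part 2 of Theorem 3.

### D.3 Proof of the Lower Bound of Theorem 3

We may assume that $\epsilon<\min\{1,\nu-3\}$. We may also assume that $\Delta$ is large, since Lemma 8 handles bounded $\Delta$. Constants may now depend on $\epsilon$ and on a large fixed tail exponent $\alpha$.

Use the bumps of Appendix C, with
$$1/w=\lfloor\Delta^{1/(d+3)}\rfloor,\qquad s_0=h/w^2,\qquad s_1\asymp w^{1+\epsilon},$$
where $s_1/s_0$ is a power of two. Our assumption on $\epsilon$ gives $s_0/s_1\to0$ as $w\to0$.

Identify the affine function $u\mapsto c_0+\langle c,u\rangle$ with $\mathbf c=(c_0,c)\in\mathbb R^{1+d}$. Suppose that a signed measure on affine functions has characteristic function $\widehat\mu(\omega,\zeta)$. The induced measure of the value at $u$ then has characteristic function $\widehat\mu(\omega,\omega u)$. This is the Fourier slice identity.

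**Step 1: A signed correction.** Fix an even Schwartz probability density $\varphi$ whose characteristic function is supported in $[-1,1]$. Let $\Phi$ be the law of the constant function whose value is $s_0$ times a draw from $\varphi$. Fix an even smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\mu_i$ by
$$\widehat\mu_i(\omega,\zeta)=\widehat\varphi(s_0\omega)\,\big(1-\chi(s_1\omega)\big)\big(e^{-\mathrm i\omega h\beta_i(\zeta/\omega)}-1\big).$$
This function is smooth, compactly supported, Hermitian and zero near the origin. Thus $\mu_i$ has a real Schwartz density, with zero mass and zero mean.

On the support of $\widehat\varphi(s_0\omega)$, we have
$$1-\chi(s_1\omega)=\sum_{s\in\{s_0,2s_0,\dots,s_1/2\}}\big(\chi(s\omega)-\chi(2s\omega)\big).$$
Consider the piece of $\widehat\mu_i$ indexed by $s$, in the variables $\omega'=s\omega$ and $\zeta'=s(\zeta-\omega u_i)/w$. On its support, $\frac12\le|\omega'|\le2$ and $\beta_i(\zeta/\omega)=\beta(\zeta'/\omega')$. Since $h,s_0\le s$, this piece is $h/s$ times a function whose support and derivatives of each order are uniformly bounded.

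By Fourier inversion, the density of this piece has magnitude at most
$$C\frac h{s^2}\Big(\frac ws\Big)^d\Big(1+\frac{|c_0+\langle c,u_i\rangle|}s+\frac{w\|c\|}s\Big)^{-\alpha}\le C\frac h{sw}\Big(\frac ws\Big)^{d+1}\Big(1+\frac{w\|\mathbf c\|}s\Big)^{-\alpha}.$$

Let $m_s$ be the measure with the density on the right, which does not depend on $i$. Shifting $c_0$ by $O(s_0)$ changes this density by at most a constant factor. After enlarging $C$, we therefore have $|\mu_i|\le\sum_sm_s*\Phi$. Each $m_s$ has mass $O(h/(sw))$ and first absolute moment $O(h/w^2)=O(s_0)$.

**Step 2: The distributions.** Let $m_*$ be the measure on constant functions with density $s_0s_1^{-2}(1+|c_0|/s_1)^{-\alpha}$, and put $m=m_*+\sum_sm_s$. Its total mass is $\|m\|=O(s_0/s_1+w)\le1/2$. Its first absolute moment is $O(s_0\log(1/w))$.

Define the probability measure
$$\Pi=(1-\|m\|)\sum_{l\ge0}m^{*l},$$
which satisfies $\Pi*m\le\Pi$. Then $\Pi*|\mu_i|\le\Pi*\Phi$. Consequently, $\Pi*(\Phi+\mu_i)$ is a probability measure bounded above by $2\,\Pi*\Phi$. Its mean is zero, since $m$ and $\Phi$ are symmetric.

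Let $\mathcal P_0=\Pi*\Phi$. Let $\mathcal P_i$ be the law of $h\beta_i$ plus an affine function drawn from $\Pi*(\Phi+\mu_i)$. The mean of $\mathcal P_i$ is $h\beta_i$.

**Step 3: Divergence.** Fix $u$. Let $\Pi^u$ be the law of the value at $u$ under $\Pi$, and let $r_0,r_i$ be the densities of $f(u)$ under $\mathcal P_0,\mathcal P_i$. The slice identity gives $r_i-r_0=\Pi^u*E$, where
$$\widehat E(\omega)=\widehat\varphi(s_0\omega)\,\chi(s_1\omega)\big(e^{\mathrm i\omega h\beta_i(u)}-1\big).$$
Outside cube $i$, this vanishes. Inside it, rescaling by $s_1$ as in Step 1 gives
$$|E(y)|\le Chs_1^{-2}(1+|y|/s_1)^{-\alpha}\le Cw^2(m_**\Phi)(y).$$
Since $\Pi*m_*\le\Pi$, we obtain $|r_i-r_0|\le Cw^2r_0$. Also, $\int|r_i-r_0|\le Ch/s_1$. For small $w$, it follows that
$$\mathrm{KL}(r_0\|r_i)\le\int\frac{(r_0-r_i)^2}{r_i}\le\iota:=\frac{Cw^2h}{s_1}.$$
Choose $\tau=\lfloor M/(8\iota)\rfloor\asymp w^{-\nu-d-1+\epsilon}$. For large $\Delta$, the assumption on $T$ gives $\tau\le T$.

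**Step 4: Constraints.** Let $\ell_t$ be the affine part of $f_t$. A draw from $\Pi$ is a sum of a geometric number of terms, each at scale at most $s_1/w=O(w^\epsilon)$. Hence
$$\mathbb E\|\ell_t\|_k^{\alpha-d-2}\le Cw^{\epsilon(\alpha-d-2)}.$$
For large $\alpha$, Markov's inequality and a union bound give $\|\ell_t\|_k\le1/4$ for all $t\le\tau$, except with probability $o(h^2)$. The same moment bound gives $\mathbb E\|f_t\|_\infty^2\le1$.

On this event, every function has norm at most $1/2$. The bump is the same in all of the first $\tau$ rounds, so the RKHS path length is at most $1+2\sum_{t\le\tau}\min\{1,\|\ell_t\|_k\}$. The summands are independent and lie in $[0,1]$. Their sum has mean
$$O\big(\tau s_0\log(1/w)\big)=O\big(w^{-d-3+\epsilon}\log(1/w)\big)=o(\Delta).$$
By a Chernoff bound, this bound on the path length exceeds $\Delta$ with probability $e^{-\Omega(\Delta)}=o(h^2)$.

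Lemma 7 now applies, and gives
$$\mathcal R_1(T,\Delta)\ge\frac{\tau h}4\asymp w^{-d-1+\epsilon}\ge c_\epsilon\Delta^{\frac{d+1}{d+3}-\epsilon}.\qquad\blacksquare$$
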